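\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{On minimax deconvolution of distribution functions:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns estimation of a distribution function at a point from
data contaminated by ordinary smooth errors. Dattner, Goldenshluger and
Juditsky found the minimax rates in this problem over Sobolev classes. We give
a short, self-contained proof of their upper and lower bounds, for both the
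quadratic risk and the $\epsilon$-risk. For the upper bound, the kernel of the
estimator is written as a bounded function plus a band-limited one, and a
single $\bL_2$-norm controls the stochastic error. The lower bound uses five
explicit densities and no testing lemma. It holds for every Sobolev index
$\alpha>-1/2$, whereas the original bound requires $\alpha>1/2$.
\end{abstract}

\section{Introduction}

We consider recovery of a distribution function from a sample observed with
additive noise. The data are
\begin{equation}\label{model}
Y_j=X_j+\zeta_j,\qquad j=1,\ldots,n,
\end{equation}
where all the variables on the right are independent, the $X_j$ have an
unknown distribution function $F$, and the $\zeta_j$ have a known density
$f_\zeta$. A point $t_0\in\bR$ is fixed. The accuracy of an estimator
$\tilde F$ of $F(t_0)$ over a family $\cF$ is measured in two ways:
\begin{itemize}
\item by the quadratic risk
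\[
\Risk_2[\tilde F;\cF]:=\sup_{F\in\cF}\{\rE|\tilde F-F(t_0)|^2\}^{1/2};
\]
\item by the $\epsilon$-risk, where $\epsilon\in(0,1/2)$,
\[
\Risk_\epsilon[\tilde F;\cF]:=\min\Bigl\{\delta:\ \sup_{F\in\cF}
\rP[|\tilde F-F(t_0)|>\delta]\le\epsilon\Bigr\}.
\]
\end{itemize}

For \emph{ordinary smooth} errors, whose characteristic function decays like
$|\omega|^{-\beta}$, the upper and lower bounds of \cite{Fan} do not match.
Optimal rates for symmetric errors were obtained in \cite{HL} under additional
conditions. Dattner, Goldenshluger and Juditsky \cite{DGJ} then showed that
Sobolev smoothness $\alpha$ of the density of $X$ suffices by itself. Their
main result consists of an upper bound for a direct inversion estimator when
$\alpha+\beta>1/2$, and a matching lower bound when $\alpha,\beta>1/2$
(Theorems 2.1 and 2.2 of \cite{DGJ}). The three lemmas behind the upper bound,
the balancing of the error terms and the entire lower bound are proved in a
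separate supplement.

Later work reaches related results through more general machinery. The papers
\cite{ST,DRT} use Fourier multiplier theorems and need conditions on the
derivative of the error characteristic function even for the upper bounds.
Following \cite{BC}, the paper \cite{Pensky} develops a theory for the
quadratic risk of general linear functionals, with distribution functions as
an application. Its basic risk bounds assume a bounded error density, which
excludes $\beta\le1/2$.

Our aim is a direct proof of the two theorems of \cite{DGJ} with nothing added
to their hypotheses. There are two simplifications.

First, the stochastic error is reduced to one number, the $\bL_2$-norm of the
high-frequency part of the kernel. The condition $\alpha+\beta>1/2$ makes the
density of the \emph{observations} bounded, so this norm controls the variance.
The same condition keeps the frequency cut-off below the sample size, so the
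norm also controls the second term in Bernstein's inequality. No covariances
between frequencies are computed, and one inequality covers both risks and all
values of $\beta$.

Second, in the lower bound we do not add a signed perturbation to a fixed
density. Instead we move a small mass into a narrow bump which is itself an
explicit probability density, and tilt the bump. Positivity, unit mass and the
Sobolev constraint are then immediate, whatever the height of the bump, and so
the restriction $\alpha>1/2$ never arises. With five values of the tilt, one
application of the Cauchy--Schwarz inequality handles all
$\epsilon\in(0,1/2)$.

The individual tools are not new. The estimator, its bias bound, the
separation of low and high frequencies and the use of Bernstein's inequality
come from \cite{DGJ}. So, as we recall it, does the reduction of the low
frequencies to the sine integral; we did not have the supplement at hand, and
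our comparisons refer to the main text of \cite{DGJ}. Bounding a variance by
the supremum of a density times a Plancherel integral is standard; see
\cite{BC,HL,Pensky}. The Cauchy base density and the weighted Plancherel bound
on the $\chi^2$-divergence follow the scheme of \cite{Fan}. Mixtures of the
Cauchy density with a modulated Fej\'er density appear in \cite{HM,Meister},
and dilated, modulated additive perturbations are customary in pointwise
problems; see, for example, \cite{Thiam}.

Section~\ref{sec:results} states the theorems and several by-products.
Section~\ref{sec:proofs} contains all proofs.

\section{Estimation over Sobolev classes}\label{sec:results}

\subsection{Notation}

The densities of $X_j$ and $Y_j$ are denoted by $f$ and $f_Y=f*f_\zeta$. We
write $\|\cdot\|_p$ for the norm of $\bL_p(\bR)$ and put
\[
\hat g(\omega):=\int g(x)e^{i\omega x}\,\rd x,\qquad
\|g\|_{H^\alpha}^2:=\frac1{2\pi}\int|\hat g(\omega)|^2(1+\omega^2)^\alpha\,\rd\omega .
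\]
Throughout, $\alpha>-1/2$ and $L>0$. The Sobolev class $\cF_\alpha(L)$
consists of the distributions having a density $f$ with
$\|f\|_{H^\alpha}\le L$. For any distribution with a density, the inversion
formula of \cite{GP} reads
\begin{equation}\label{inversion}
F(x)=\frac12-\frac1\pi\int_0^\infty\omega^{-1}
\Im\{e^{-i\omega x}\hat f(\omega)\}\,\rd\omega .
\end{equation}
Integrals of this type are understood as improper at $0$ and at $\infty$.

\subsection{Minimax rates of estimation}

The estimator of \cite{DGJ} with cut-off $\lambda>0$ is
\begin{equation}\label{estimator}
\tilde F_\lambda:=\frac12-\frac1n\sum_{j=1}^n\xi_\lambda(Y_j-t_0),\qquad
\xi_\lambda(y):=\frac1\pi\int_0^\lambda\frac1\omega
\Im\biggl\{\frac{e^{i\omega y}}{\hat f_\zeta(\omega)}\biggr\}\,\rd\omega .
\end{equation}
The upper bound is proved under the two assumptions of that paper.
\begin{itemize}
\item[(E1)] For some $\beta,c_\zeta,C_\zeta>0$ and all $\omega\in\bR$,
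\[
c_\zeta(1+\omega^2)^{-\beta/2}\le|\hat f_\zeta(\omega)|
\le C_\zeta(1+\omega^2)^{-\beta/2}.
\]
\item[(E2)] For some $\omega_0,b_\zeta,\tau>0$ and all $|\omega|\le\omega_0$,
one has $|\hat f_\zeta(\omega)|\ge1-b_\zeta|\omega|^\tau$.
\end{itemize}
The pairs $(\alpha,\beta)$ with $\alpha+\beta$ greater than, equal to and less
than $1/2$ form the \emph{regular}, \emph{border} and \emph{singular} zones,
respectively. For $z\ge1$ let
\[
\lambda(z):=z^{1/[2\alpha+(2\beta\vee1)]},\qquad
\psi(z):=\begin{cases}
z^{-(2\alpha+1)/(4\alpha+4\beta)},&\beta>1/2,\\
\sqrt{(\ln z)/z},&\beta=1/2,\\
1/\sqrt z,&\beta<1/2.
\end{cases}
\]

\begin{theorem}\label{th:upper}
Assume \textup{(E1)}, \textup{(E2)} and $\alpha+\beta>1/2$, and fix any
$C_1>0$. There are constants $C$ and $z_0$, depending only on $C_1$, $\alpha$,
$L$ and the constants in \textup{(E1)} and \textup{(E2)}, such that for all
$t_0\in\bR$ and $\epsilon\in(0,1/2)$,
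\begin{align*}
\Risk_2[\tilde F_{C_1\lambda(n)};\cF_\alpha(L)]&\le C\psi(n)
&&\text{if } n\ge z_0,\\
\Risk_\epsilon[\tilde F_{C_1\lambda(z)};\cF_\alpha(L)]&\le C\psi(z)
&&\text{if } z:=n/\ln(2/\epsilon)\ge z_0.
\end{align*}
\end{theorem}

This is Theorem 2.1 of \cite{DGJ}, where the last condition is written as
$\epsilon\ge2\exp\{-C_4n\}$. The lower bound uses only the following
assumption.
\begin{itemize}
\item[(E3)] For some $\beta,C_\zeta,\omega_*>0$ and all $|\omega|\ge\omega_*$,
the derivative $\hat f_\zeta{}'(\omega)$ exists and
\[
\max\{|\hat f_\zeta(\omega)|,\,|\hat f_\zeta{}'(\omega)|\}\le C_\zeta|\omega|^{-\beta}.
\]
\end{itemize}
It is implied by assumption (E3) of \cite{DGJ}, which bounds the second
derivative as well.

\begin{theorem}\label{th:lower}
Assume \textup{(E3)} with $\beta>1/2$, and let $\alpha>-1/2$ and
$L\ge L_0>0$. There are constants $c=c(\alpha,\beta,f_\zeta,L_0)>0$ and
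$z_0=z_0(\alpha,\beta,f_\zeta,L_0,L)$ such that for all $t_0\in\bR$, all
$\epsilon\in(0,1/2)$ and every estimator $\tilde F$,
\begin{align*}
\Risk_2[\tilde F;\cF_\alpha(L)]&\ge cL^{(2\beta-1)/(2\alpha+2\beta)}\psi(n)
&&\text{if } n\ge z_0,\\
\Risk_\epsilon[\tilde F;\cF_\alpha(L)]&\ge cL^{(2\beta-1)/(2\alpha+2\beta)}\psi(z)
&&\text{if } z:=n/\ln(1/\epsilon)\ge z_0.
\end{align*}
\end{theorem}

Theorem 2.2 of \cite{DGJ} is the special case $\alpha>1/2$,
$L_0^2=\pi^{-1}2^{1+(\alpha-1)_+}\Gamma(2\alpha+1)$. Its extension to
$\alpha\le1/2$ within the regular zone was expected there but not proved.

\subsubsection*{Remarks}

The following by-products are not used in the proofs of the theorems. They are
verified in Section~\ref{sec:remarks}.

(1) Let $\beta>1/2$ and let $f_\zeta$ be bounded, which under (E1) is automatic
for $\beta>1$. If $C_1=L^{1/(\alpha+\beta)}$, the constant $C$ in
Theorem~\ref{th:upper} can be taken proportional to
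$L^{(2\beta-1)/(2\alpha+2\beta)}$. The two theorems then match in $L$ as well.

(2) Assumption (E2) can be deleted from Theorem~\ref{th:upper} if the constants
are allowed to depend on $f_\zeta$.

(3) Under (E3) with $\beta\le1/2$, Theorem~\ref{th:lower} remains true with the
power of $L$ omitted. Hence, under (E1) and (E3), $\psi$ is the minimax rate in
the whole regular zone, including the logarithm at $\beta=1/2$.

(4) Theorem 2.3 of \cite{DGJ} supplements the main result with upper bounds in
the other two zones. Our argument recovers these in the border zone, and in the
singular zone for $\beta<1/2$. In the remaining part of the singular zone the
stated rate cannot hold in general. For Gamma errors with shape $\beta=3/4$ and
for $\alpha=-1/3$, Table~1 of \cite{DGJ} gives the upper bound $n^{-2/5}$,
while Theorem~\ref{th:lower} gives the lower bound $n^{-1/5}$.

\section{Proofs}\label{sec:proofs}

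The class $\cF_\alpha(L)$ is translation invariant, so we take $t_0=0$. Apart
from \eqref{inversion} and basic Fourier analysis, we need only Bernstein's
inequality (\cite{BLM}, Theorem 2.10): if $U_1,\ldots,U_n$ are i.i.d.,
$|U_1|\le m$ and $\rE U_1^2\le\sigma^2$, then for every $z>0$
\begin{equation}\label{bernstein}
\rP\biggl\{\biggl|\frac1n\sum_{j=1}^nU_j-\rE U_1\biggr|
>\sigma\sqrt{\frac2z}+\frac mz\biggr\}\le2e^{-n/z}.
\end{equation}

\subsection{Proof of Theorem \ref{th:upper}}

\subsubsection{Decomposition of the kernel}

For $\lambda\ge1$ define
\[
B:=1+\frac1\pi\int_0^1\frac{1-|\hat f_\zeta(\omega)|^2}
{\omega|\hat f_\zeta(\omega)|}\,\rd\omega,\qquad
s_\lambda^2:=\frac1\pi\int_1^\lambda\frac{\rd\omega}{\omega^2|\hat f_\zeta(\omega)|^2}.
\]
The constant $B$ is finite, because $|\hat f_\zeta|\ge2^{-\beta/2}c_\zeta$ on
$[0,1]$ and $1-|\hat f_\zeta(\omega)|^2\le2b_\zeta\omega^\tau$ on
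$[0,\omega_0]$.

\begin{lemma}\label{lem:kernel}
Write $\xi_\lambda=\xi_1+\eta_\lambda$. The improper integral defining $\xi_1$
converges boundedly, and
\[
\|\xi_1\|_\infty\le B,\qquad \|\eta_\lambda\|_2=s_\lambda,\qquad
\|\eta_\lambda\|_\infty\le\sqrt\lambda\,s_\lambda .
\]
\end{lemma}

\begin{proof}
Since $1/\hat f_\zeta=\overline{\hat f_\zeta}+(1-|\hat f_\zeta|^2)/\hat f_\zeta$,
the part of $\xi_1(y)$ coming from $\omega\in[\delta,1]$ equals
\[
\frac1\pi\,\rE\int_\delta^1\frac{\sin\{\omega(y-\zeta_1)\}}\omega\,\rd\omega
+\frac1\pi\int_\delta^1\frac{1-|\hat f_\zeta(\omega)|^2}{\omega}\,
\Im\biggl\{\frac{e^{i\omega y}}{\hat f_\zeta(\omega)}\biggr\}\,\rd\omega .
\]
As $0\le\int_0^xu^{-1}\sin u\,\rd u\le2$ for $x\ge0$, the first term is at most
$1$ in modulus. The second is at most $B-1$ in modulus. Both converge as
$\delta\to0$, by dominated convergence. The other two claims are Plancherel's
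identity and the Cauchy--Schwarz inequality applied to
\[
\eta_\lambda(y)=\frac1{2\pi i}\int_{1\le|\omega|\le\lambda}
\frac{e^{i\omega y}}{\omega\hat f_\zeta(\omega)}\,\rd\omega .\qedhere
\]
\end{proof}

\subsubsection{One bound for both risks}

Let $F\in\cF_\alpha(L)$. By bounded convergence,
$\rE\xi_\lambda(Y_1)=\pi^{-1}\int_0^\lambda\omega^{-1}\Im\hat f(\omega)\,\rd\omega$.
Since $(1+\omega^2)^{-\alpha}\le2\omega^{-2\alpha}$ for $\omega\ge1$, formula
\eqref{inversion} and the Cauchy--Schwarz inequality give
\[
|\rE\tilde F_\lambda-F(0)|
\le\frac1\pi\int_\lambda^\infty\frac{|\hat f(\omega)|}\omega\,\rd\omega
\le L\biggl(\frac2\pi\int_\lambda^\infty\omega^{-2\alpha-2}\,\rd\omega\biggr)^{1/2}
\le\frac{L\lambda^{-\alpha-1/2}}{\sqrt{2\alpha+1}} .
\]
In the same way, because $\alpha+\beta>1/2$,
\begin{equation}\label{M}
\|f_Y\|_\infty\le\frac1{2\pi}\int|\hat f\,\hat f_\zeta|
\le M:=C_\zeta L\biggl(\frac1{2\pi}\int(1+\omega^2)^{-\alpha-\beta}\,\rd\omega\biggr)^{1/2}<\infty .
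\end{equation}
Hence $\rE\eta_\lambda^2(Y_1)\le Ms_\lambda^2$, and Lemma~\ref{lem:kernel} yields
\[
\{\rE\xi_\lambda^2(Y_1)\}^{1/2}\le\sigma:=B+\sqrt M s_\lambda,\qquad
|\xi_\lambda(Y_1)|\le m:=B+\sqrt\lambda\,s_\lambda .
\]
For the quadratic risk put $z=n$; the standard deviation of $\tilde F_\lambda$
is at most $\sigma/\sqrt z$. For the $\epsilon$-risk put $z=n/\ln(2/\epsilon)$
and apply \eqref{bernstein}. In either case, for all $\lambda,z\ge1$,
\begin{equation}\label{master}
\Risk[\tilde F_\lambda;\cF_\alpha(L)]\le
\frac{L\lambda^{-\alpha-1/2}}{\sqrt{2\alpha+1}}
+\frac{3B+(\sqrt{2M}+\sqrt{\lambda/z}\,)\,s_\lambda}{\sqrt z}.
\end{equation}

Now let $\lambda=C_1\lambda(z)$, with $z\ge3$ so large that $\lambda\ge1$. We
have $\lambda/z\le C_1$, again because $\alpha+\beta>1/2$. Both
$\lambda(z)^{-\alpha-1/2}$ and $z^{-1/2}$ are at most $\psi(z)$. Finally, by (E1),
\[
s_\lambda^2\le2^\beta c_\zeta^{-2}\int_1^\lambda\omega^{2\beta-2}\,\rd\omega
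=O\bigl(z\psi^2(z)\bigr),
\]
since $z\psi^2(z)$ equals $\lambda(z)^{2\beta-1}$, $\ln z$ or $1$ according as
$\beta>1/2$, $\beta=1/2$ or $\beta<1/2$. Thus every term in \eqref{master} is
$O(\psi(z))$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

By Chebyshev's inequality, $\Risk_{1/e}\le\sqrt e\,\Risk_2$. It therefore
suffices to treat the $\epsilon$-risk. Put $z=n/\ln(1/\epsilon)$.

\subsubsection{The family of densities}

Let $K(x)=(1-\cos x)/(\pi x^2)$ be the Fej\'er density, for which
$\hat K(\omega)=(1-|\omega|)_+$. For $\theta\in[0,1]$ the function
\[
q_\theta(x):=K(x)(1-\theta\sin2x)=:K(x)+\theta h(x)
\]
is a probability density, since $h$ is odd. The transform
$\hat h(\omega)=\frac i2[\hat K(\omega+2)-\hat K(\omega-2)]$ is supported on
$1\le|\omega|\le3$. It is bounded by $1/2$ and Lipschitz with constant $1/2$.

Let $p$ be the Cauchy density with $\hat p(\omega)=e^{-\rho|\omega|}$, where
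$\rho=\rho(\alpha,L_0)$ is so large that $\|p\|_{H^\alpha}\le L_0/2$. For
$a\in(0,1/2]$ and $\lambda\ge1\vee\omega_*$ consider the mixtures
\begin{equation}\label{family}
f_\theta(x):=(1-a)p(x)+a\lambda q_\theta(\lambda x),\qquad\theta\in[0,1].
\end{equation}
By \eqref{inversion}, their distribution functions satisfy
\begin{equation}\label{separation}
F_\theta(0)-F_0(0)=\gamma a\theta,\qquad
\gamma:=\frac1{2\pi}\int_1^3\frac{\hat K(\omega-2)}\omega\,\rd\omega>0 .
\end{equation}
Since $|\hat q_\theta|\le1$, $\hat q_\theta$ vanishes outside $[-3,3]$ and
$\alpha>-1/2$, there is $A=A(\alpha)$ such that
\begin{equation}\label{sobolev}
\|f_\theta\|_{H^\alpha}\le\frac L2
+a\biggl(\frac1\pi\int_0^{3\lambda}(1+\omega^2)^\alpha\,\rd\omega\biggr)^{1/2}
\le\frac L2+Aa\lambda^{\alpha+1/2}.
\end{equation}

\subsubsection{Bound on the $\chi^2$-divergence}

Let $g_\theta:=f_\theta*f_\zeta$, and choose $R$ with
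$\rP\{|\zeta_1|\le R\}\ge1/2$. Then
\[
g_0(y)\ge\tfrac14\,p(|y|+R)\ge\varkappa/(1+y^2)
\]
for some $\varkappa=\varkappa(\rho,R)>0$. Moreover $g_\theta-g_0=a\theta r$,
where $\hat r(\omega)=\hat h(\omega/\lambda)\hat f_\zeta(\omega)$ is supported
on $\lambda\le|\omega|\le3\lambda$. By (E3), $\hat r$ is bounded by
$C_\zeta\lambda^{-\beta}/2$ and Lipschitz with constant
$C_\zeta\lambda^{-\beta}$. Plancherel's identity gives
\begin{equation}\label{chi}
\chi_\theta^2:=\int\frac{(g_\theta-g_0)^2}{g_0}
\le\frac{a^2}\varkappa\int(1+y^2)r^2(y)\,\rd y
=\frac{a^2}{2\pi\varkappa}\int\bigl(|\hat r|^2+|\hat r{}'|^2\bigr)
\le Da^2\lambda^{1-2\beta},
\end{equation}
where $D:=C_\zeta^2/\varkappa$. Choose $\lambda$ and $a$ so that the right-hand
sides of \eqref{sobolev} and \eqref{chi} equal $L$ and $1/z$:
\[
\lambda=\biggl(\frac{DL^2z}{4A^2}\biggr)^{1/(2\alpha+2\beta)},\qquad
a=\frac{L\lambda^{-\alpha-1/2}}{2A}=c'L^{(2\beta-1)/(2\alpha+2\beta)}\psi(z).
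\]
Here $c'>0$ depends only on $\alpha,\beta,f_\zeta,L_0$. The requirements
$\lambda\ge1\vee\omega_*$ and $a\le1/2$ hold for large $z$. Then all $F_\theta$
lie in $\cF_\alpha(L)$, and $(1+\chi_\theta^2)^n\le e^{n/z}=1/\epsilon$.

\subsubsection{Five hypotheses}\label{sec:five}

For $k=0,\ldots,4$ let $\rP_k$ be the law of the sample \eqref{model} under
$F_{k/4}$. Suppose that some estimator $\tilde F$ has $\epsilon$-risk less than
$\gamma a/8$. The events $S_k:=\{|\tilde F-F_{k/4}(0)|<\gamma a/8\}$ then
satisfy $\rP_k(S_k)\ge1-\epsilon>1/2$, and they are disjoint by
\eqref{separation}. The second moment of $\rd\rP_k/\rd\rP_0$ under $\rP_0$ is
$(1+\chi_{k/4}^2)^n\le1/\epsilon$. By the Cauchy--Schwarz inequality,
\[
1<\sum_{k=1}^4\rP_k(S_k)^2\le\frac1\epsilon\sum_{k=1}^4\rP_0(S_k)
\le\frac{1-\rP_0(S_0)}\epsilon\le1,
\]
a contradiction. Hence every estimator has $\epsilon$-risk at least
$\gamma a/8$. \qed

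\subsection{Proofs of the remarks}\label{sec:remarks}

(1) Since $\|f_Y\|_\infty\le\|f_\zeta\|_\infty$, inequality \eqref{master}
holds with $\|f_\zeta\|_\infty$ in place of $M$. For
$\lambda=(L^2z)^{1/(2\alpha+2\beta)}$ both $L\lambda^{-\alpha-1/2}$ and
$\lambda^{\beta-1/2}/\sqrt z$ equal $L^{(2\beta-1)/(2\alpha+2\beta)}\psi(z)$.
For large $z$ we also have $\lambda\le z$ and $B\le\lambda^{\beta-1/2}$.

(2) Assumption (E2) was used only for $\xi_1$. Wiener's lemma
\cite{Wiener,Reiter} states that if $u\in\bL_1(\bR)$ and $\hat u$ has no zeros
on a compact interval, then $1/\hat u=\hat v$ on that interval for some
$v\in\bL_1(\bR)$. Apply it to $f_\zeta$ and $[-1,1]$. As
$\hat f_\zeta(-\omega)=\overline{\hat f_\zeta(\omega)}$, we may replace $v$ by
its real part. Then
$\Im\{e^{i\omega y}/\hat f_\zeta(\omega)\}=\int\sin\{\omega(y+x)\}v(x)\,\rd x$
for $\omega\in[0,1]$. The bound on the sine integral now gives
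Lemma~\ref{lem:kernel} with $B=\|v\|_1$.

(3) If $\beta<1/2$, fix $\lambda=1\vee\omega_*$ in \eqref{family} and take
$a=(D\lambda^{1-2\beta}z)^{-1/2}$. If $\beta=1/2$, use $J$ bumps:
\[
f_\theta(x)=(1-Ja)p(x)+a\sum_{j=1}^J\lambda_jq_\theta(\lambda_jx),\qquad
\lambda_j=4^j(1\vee\omega_*),\qquad a=(DJz)^{-1/2},
\]
where $J\asymp\ln z$ is the largest integer with
$\lambda_J^{\alpha+1/2}\le z^{1/4}$. The bands $[\lambda_j,3\lambda_j]$ are
disjoint, so \eqref{chi} becomes $\chi^2_\theta\le DJa^2=1/z$. For large $z$ we
have $Ja\le1/2$ and $\|f_\theta\|_{H^\alpha}\le L/2+AJaz^{1/4}\le L$. In
\eqref{separation}, $a$ is replaced by $Ja\asymp\sqrt{(\ln z)/z}$. In both cases
the argument of Section~\ref{sec:five} finishes the proof.

(4) The Fourier transform of $\eta_\lambda^2$ is bounded by $s_\lambda^2$ and
vanishes outside $[-2\lambda,2\lambda]$. Therefore
\[
\rE\eta_\lambda^2(Y_1)\le\frac{s_\lambda^2}{2\pi}
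\int_{-2\lambda}^{2\lambda}|\hat f\,\hat f_\zeta| ,
\]
and \eqref{master} holds for all $(\alpha,\beta)$ once the integral defining
$M$ in \eqref{M} is restricted to $[-2\lambda,2\lambda]$. As $\lambda\to\infty$,
this gives $M\asymp\sqrt{\ln\lambda}$ in the border zone and
$M\asymp\lambda^{1/2-\alpha-\beta}$ in the singular zone. Substituting the
cut-offs from Table~1 of \cite{DGJ} into \eqref{master} yields the three border
columns of that table and, for $\beta<1/2$, the column $\alpha+3\beta\ge1/2$;
in each case $\lambda/z=O(M)$. For the last column, (E1) and the integral for
$\eta_\lambda$ give $\|\xi_\lambda\|_\infty=O(\lambda^\beta)$. Both risks are
thus $O(\lambda^{-\alpha-1/2}+\lambda^\beta/\sqrt z)$, and one takes
$\lambda=z^{1/(2\alpha+2\beta+1)}$.

\end{document}
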